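# A short convergence proof for numerical solutions of optimal control problems for variational–hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Han, Migórski and Zhao showed that discrete optimal pairs for a variational–hemivariational inequality converge, along a subsequence, to an optimal pair. Their setting is a strongly monotone inequality with a smallness condition, a compact control operator, and Mosco convergent discrete sets. We give a short proof based on one inequality, obtained from a single test element. For internal approximations, we use only their hypotheses. For external approximations, the convexity, continuity and coercivity hypotheses must also cover the discrete sets, and we show by examples that the statement can fail otherwise.

*Keywords:* Optimal control; Variational–hemivariational inequality; Numerical solution; Mosco convergence

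---

Optimal control of variational–hemivariational inequalities has been studied in [1,2], and the approximation of control problems for hemivariational inequalities goes back at least to [3]. A general convergence theorem for numerical solutions was given by Han, Han, Migórski and Zhao [4, Theorem 6]. Its proof has two ingredients. The first is the existence of an optimal pair, deduced from a continuity property of the state map. The second is the convergence of the discrete states, for which [4] refers to a modification of the proof in [5].

Such convergence results for states are usually proved in stages. One bounds the approximate solutions, extracts a weak limit, and proves strong convergence. One also passes to the limit in the inequality for every test element and identifies the limit by uniqueness; see [4, Proposition 1], [2, Theorem 7] and [6, Section 4.3]. In this note, we test the discrete inequality once and obtain an estimate, (10) below, which gives both boundedness and strong convergence. No limit has to be identified as a solution. The argument needs neither upper semicontinuity of the Clarke derivative nor pseudomonotonicity, and it does not require an optimal pair to be known in advance.

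Direct comparison with the exact solution is the idea behind Falk's error estimate [7] and its extensions to variational–hemivariational inequalities [6,8]. Remainders of the form $\varepsilon_n(1+\|\cdot\|)$ appear in the convergence criterion of [9] for variational inequalities; see [10] for hemivariational inequalities. The criterion in [9] concerns Lipschitz continuous operators in Hilbert spaces, and it requires the distance from the approximate solutions to the constraint set to tend to zero. Here the comparison is arranged so that continuity of the operator and Mosco convergence suffice. The final step, from states to controls, is the standard argument for convergence of minimizers, which is also used in [4].

**Preliminaries.** Let $V$ and $Q$ be real reflexive Banach spaces. The norm of $V$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ with $V$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a locally Lipschitz function $\Psi\colon V\to\mathbb R$, let $\Psi^0$ and $\partial\Psi$ be its Clarke directional derivative and subdifferential. The function $\Psi^0(w;\cdot)$ is sublinear and continuous, and (cf. [11])

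$$\Psi^0(w;v)=\max\{\langle\xi,v\rangle\mid \xi\in\partial\Psi(w)\}. \tag{1}$$

A continuous convex function on a nonempty closed convex subset of $V$ is weakly lower semicontinuous and has a continuous affine minorant (cf. [12]).

**Hypotheses.** The labels below follow those of [4].

$(H_{Q_{ad}})$ The set $Q_{ad}\subset Q$ is nonempty, closed and convex.

$(H_K)$ The sets $K\subset D\subset V$ are nonempty, closed and convex.

$(H_A)$ The operator $A\colon V\to V^*$ is bounded and continuous, and there is $m_A>0$ with
$$\langle Av_1-Av_2,v_1-v_2\rangle\ge m_A\|v_1-v_2\|^2\quad\forall\,v_1,v_2\in V.$$

$(H_\Phi)$ The function $\Phi\colon V\times V\to\mathbb R$ is convex and continuous on $D$ in its second argument, and there is $\alpha_\Phi>0$ such that, for all $u_1,u_2,v_1,v_2\in V$,
$$\Phi(u_1,v_2)-\Phi(u_1,v_1)+\Phi(u_2,v_1)-\Phi(u_2,v_2)\le\alpha_\Phi\|u_1-u_2\|\,\|v_1-v_2\|. \tag{2}$$

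$(H_\Psi)$ The function $\Psi\colon V\to\mathbb R$ is locally Lipschitz, and there are $c_0,c_1\ge0$ and $\alpha_\Psi>0$ with
$$\|\xi\|_{V^*}\le c_0+c_1\|v\|\quad\forall\,v\in V,\ \xi\in\partial\Psi(v), \tag{3}$$
$$\Psi^0(v_1;v_2-v_1)+\Psi^0(v_2;v_1-v_2)\le\alpha_\Psi\|v_1-v_2\|^2\quad\forall\,v_1,v_2\in V. \tag{4}$$

$(H_f)$ $f\in V^*$.

$(H_B)$ $B\colon Q\to V^*$ is a compact linear operator.

$(H_s)$ $m:=m_A-\alpha_\Phi-\alpha_\Psi>0$.

The set $D$ will contain the discrete constraint sets. In [4], $(H_\Phi)$ is stated with $D=K$, while the accompanying discussion takes $D=V$. Our formulation covers both choices.

**The inequality for the state variable.** For $p\in Q$ and $w,v\in D$, put
$$R_p(w,v)=\langle Aw-f-Bp,v-w\rangle+\Phi(w,v)-\Phi(w,w)+\Psi^0(w;v-w).$$
The state $u=S(p)$ is defined by the variational–hemivariational inequality
$$u\in K,\qquad R_p(u,v)\ge0\quad\forall\,v\in K. \tag{5}$$
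Under the above hypotheses, (5) is uniquely solvable, and it remains so when $K$ is replaced by any nonempty closed convex subset of $D$ (cf. [13,14]). As in [4], this fact is what gives meaning to the control problems. We make no other use of it.

**An optimal control problem.** Let $J\colon V\times Q\to\mathbb R$ satisfy the following two conditions.

$(H_J)$ If $u_n\to u$ in $V$ and $p_n\rightharpoonup p$ in $Q$, then $J(u,p)\le\liminf J(u_n,p_n)$.

$(H_J')$ If $u_n\to u$ in $V$ and $p_n\to p$ in $Q$, then $J(u_n,p_n)\to J(u,p)$.

**Problem 1.** *Minimize $J(u,p)$ subject to $p\in Q_{ad}$ and $u=S(p)$.*

**Numerical approximation of the control problem.** From now on, $h$ runs through a sequence of positive numbers tending to zero. Let $K^h\subset D$ and $Q^h_{ad}\subset Q$ be nonempty subsets of finite dimensional subspaces, with $K^h$ closed and convex. For $p^h\in Q$, the discrete state $u^h=S^h(p^h)$ is defined by
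$$u^h\in K^h,\qquad R_{p^h}(u^h,v^h)\ge0\quad\forall\,v^h\in K^h. \tag{6}$$

**Problem 2.** *Minimize $J(u^h,p^h)$ subject to $p^h\in Q^h_{ad}$ and $u^h=S^h(p^h)$.*

We assume that the discrete sets converge in the sense of Mosco [15]:

$(H_h)$ Every point of $K$ is the strong limit of a sequence $v^h\in K^h$, and every weak limit of a subsequence of points $v^h\in K^h$ belongs to $K$. The same holds for $Q^h_{ad}$ and $Q_{ad}$.

**Proposition 3.** *Under the above hypotheses, $p^h\rightharpoonup p$ in $Q$ implies $S^h(p^h)\to S(p)$ in $V$.*

**Proof.** Put $u=S(p)$, $u^h=S^h(p^h)$, $e_h=\|u^h-u\|$ and $G=R_p(u,\cdot)$. The function $G$ is convex and continuous on $D$, and $G\ge0$ on $K$ by (5).

Choose $v^h\in K^h$ with $v^h\to u$. We write $r_h$ for any real sequence, not necessarily the same at each occurrence, such that $r_h/(1+e_h)\to0$. Since $\|u^h-v^h\|-e_h\to0$, both $\|u^h-v^h\|^2$ and $e_h\|u^h-v^h\|$ are of the form $e_h^2+r_h$.

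We estimate the three parts of $R_{p^h}(u^h,v^h)$. As $A$ is continuous and $B$ is compact, $Av^h-f-Bp^h\to Au-f-Bp$ in $V^*$. Strong monotonicity therefore gives
$$\begin{aligned}
\langle Au^h-f-Bp^h,v^h-u^h\rangle
&\le\langle Av^h-f-Bp^h,v^h-u^h\rangle-m_A\|u^h-v^h\|^2\\
&=-\langle Au-f-Bp,u^h-u\rangle-m_Ae_h^2+r_h.
\end{aligned} \tag{7}$$
By (2) and the continuity of $\Phi(u,\cdot)$,
$$\begin{aligned}
\Phi(u^h,v^h)-\Phi(u^h,u^h)
&\le\Phi(u,v^h)-\Phi(u,u^h)+\alpha_\Phi e_h\|u^h-v^h\|\\
&=\Phi(u,u)-\Phi(u,u^h)+\alpha_\Phi e_h^2+r_h.
\end{aligned} \tag{8}$$
By subadditivity, (1), (3) and (4),
$$\begin{aligned}
\Psi^0(u^h;v^h-u^h)
&\le\Psi^0(u^h;u-u^h)+(c_0+c_1\|u\|+c_1e_h)\|v^h-u\|\\
&\le-\Psi^0(u;u^h-u)+\alpha_\Psi e_h^2+r_h.
\end{aligned} \tag{9}$$
The left sides of (7)–(9) add up to $R_{p^h}(u^h,v^h)$, which is nonnegative by (6). Hence
$$m\,e_h^2+G(u^h)\le\varepsilon_h(1+e_h),\qquad\varepsilon_h\to0. \tag{10}$$

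Since $G$ has a continuous affine minorant, $G(u^h)\ge-c\,(1+e_h)$ for a constant $c$. Thus (10) shows that $\{e_h\}$ is bounded. Any subsequence of $\{u^h\}$ therefore has a further subsequence converging weakly to some $w$, and $w\in K$ by $(H_h)$. Along this further subsequence, (10) and weak lower semicontinuity give
$$m\limsup e_h^2\le-\liminf G(u^h)\le-G(w)\le0.$$
Consequently, $e_h\to0$ for the whole sequence. ■

The point of (7)–(9) is the choice of where to compare. The operator $A$ is compared at $v^h$, so no bound on $Au^h$ is needed. The nonsmooth terms are compared at $u$, so only the fixed convex function $G$ remains in the limit.

To state the coercivity condition, put $\widetilde K=K\cup\bigcup_hK^h$ and $\widetilde Q_{ad}=Q_{ad}\cup\bigcup_hQ^h_{ad}$.

$(H_c)$ Either $\widetilde Q_{ad}$ is bounded, or $\inf_{v\in\widetilde K}J(v,q)\to\infty$ as $\|q\|_Q\to\infty$ with $q\in\widetilde Q_{ad}$.

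**Theorem 4.** *Assume the hypotheses stated before Proposition 3, and let $(u^h,p^h)$ solve Problem 2 for each $h$. Suppose that $(H_c)$ holds, or merely that $\{p^h\}$ has a bounded subsequence. Then there is a solution $(u,p)$ of Problem 1 such that, along a subsequence,*
$$u^h\to u\ \text{ in }V,\qquad p^h\rightharpoonup p\ \text{ in }Q,\qquad J(u^h,p^h)\to J(u,p).$$

**Proof.** Given $q\in Q_{ad}$, choose $q^h\in Q^h_{ad}$ with $q^h\to q$. By discrete optimality, Proposition 3 and $(H_J')$,
$$\limsup J(u^h,p^h)\le\lim J(S^h(q^h),q^h)=J(S(q),q). \tag{11}$$
In particular, $\{J(u^h,p^h)\}$ is bounded above, so $(H_c)$ implies that $\{p^h\}$ is bounded.

Under either assumption, we may thus pass to a subsequence with $p^h\rightharpoonup p$. Then $p\in Q_{ad}$ by $(H_h)$, and $u^h\to u:=S(p)$ by Proposition 3. From $(H_J)$ and (11),
$$J(u,p)\le\liminf J(u^h,p^h)\le\limsup J(u^h,p^h)\le J(S(q),q)\quad\forall\,q\in Q_{ad}.$$
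Hence $(u,p)$ solves Problem 1. Taking $q=p$ gives the convergence of the costs. ■

**Comments on the hypotheses.** For internal approximations, that is, $K^h\subset K$ and $Q^h_{ad}\subset Q_{ad}$, take $D=K$. Then $(H_c)$ is the coercivity condition of [4], and Theorem 4 gives [4, Theorem 6] with no additional assumption.

For external approximations, [4] states its coercivity condition in terms of $K$ and $Q_{ad}$ but applies it to the discrete pairs. Condition $(H_c)$ is the form needed for that step. It holds, for instance, if $J(v,q)=g(v)+\nu\|q\|_Q^2$ with $g$ bounded below and $\nu>0$.

The following examples show that the hypotheses cannot be imposed on $K$ and $Q_{ad}$ alone. In each, $V$ is Euclidean, $A$ is the identity, $\Psi=0$, $f=0$, $B=0$, $\alpha_\Phi=\alpha_\Psi=1/4$ and $h=1/n$.

(a) *Coercivity over $K$ is not enough.* Let $V=Q=Q_{ad}=Q^h_{ad}=\mathbb R$, $K=\{0\}$, $K^h=\{h\}$, $\Phi=0$ and $J(v,q)=q^2(1-vq)^2$. Then $J(0,q)=q^2$ is coercive. However, $(h,1/h)$ solves Problem 2, and these controls have no bounded subsequence.

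(b) *Boundedness of $Q_{ad}$ is not enough.* Let $V=\mathbb R$, $K=K^h=\{0\}$, $\Phi=0$ and $J=0$. Let $Q=\ell^2$ with its standard basis $\{b_n\}$, and take $Q_{ad}=\{0\}$ and $Q^h_{ad}=\mathbb Rb_n$. Then $(H_h)$ holds and $(0,nb_n)$ solves Problem 2. Again the controls have no bounded subsequence.

(c) *Convexity and continuity of $\Phi(w,\cdot)$ on $K$ are not enough.* Let $V=\mathbb R^2$, $K=\mathbb R\times\{0\}$, $K^h=\mathbb R\times\{h\}$, $Q=\mathbb R$, $Q_{ad}=Q^h_{ad}=\{0\}$ and $J=0$. For $v=(s,t)$, put $\Phi(w,v)=s$ if $t\ne0$, and $\Phi(w,v)=0$ if $t=0$. Then (2) holds and $S(0)=(0,0)$, whereas $S^h(0)=(-1,h)$.

Weakly convergent sequences are bounded, so the existence of a bounded subsequence of $\{p^h\}$ is also necessary for the conclusion of Theorem 4. Thus, with $(H_\Phi)$ imposed on a closed convex set containing $K$ and all $K^h$, the theorem covers every case in which the conclusion of [4, Theorem 6] is true.

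Finally, the proof of Proposition 3 does not use finite dimensionality. The choice $K^h=K$ therefore also gives the weak-strong continuity of $S$ in [4, Proposition 1]. Setting $\Phi\equiv0$ or $\Psi\equiv0$ gives the corresponding results for hemivariational or variational inequalities, respectively.
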